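\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\amax}{\alpha_{\max}}

\begin{document}

\title[Convergence of sketched Krylov methods for Lyapunov equations]
{Sketched polynomial Krylov subspace methods: an elementary convergence
proof for matrix Lyapunov equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sketching removes most of the orthogonalization cost of polynomial Krylov
methods for matrix equations. For the Lyapunov equation, Palitta, Schweitzer
and Simoncini bounded the error of the sketched method by a series of
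integrals of Faber coefficients.

We give a self-contained proof of their theorem, based on one elementary
inequality for matrix functions with positive real part. The error is first
reduced to that of a shifted linear system, which is then bounded in closed
form. The resulting estimate is stronger than the original one. In particular,
it establishes the constant as originally stated, whereas the original
derivation omits a factor.
\end{abstract}

\maketitle

\section{Introduction}
Over the last few years, randomized sketching has been used to speed up Krylov
subspace methods for linear systems and eigenvalue problems~\cite{BG,NT},
matrix functions~\cite{GS}, and matrix equations~\cite{PSS,ZX}. Here we study
the convergence of the sketched Arnoldi method of Palitta, Schweitzer and
Simoncini~\cite{PSS} for the Lyapunov equation
\begin{equation}\label{eq:lyap}
AX+XA^\top=cc^\top,\qquad A\in\R^{n\times n},\quad c\in\R^n,\quad \|c\|=1.
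\end{equation}
The method projects \eqref{eq:lyap} onto
$\K_d=\operatorname{span}\{c,Ac,\dots,A^{d-1}c\}$ with respect to a sketched
inner product. Its convergence theorem is \cite[Theorem~4.6]{PSS}.

The proof in \cite{PSS} adapts the analysis of the full Arnoldi method by
Simoncini and Druskin~\cite{SD}. It expands two matrix exponentials in Faber
series and estimates the tails term by term. For this it quotes Beckermann's
bound on Faber polynomials of a matrix~\cite{B05}, which is obtained from
integrals over the boundary of a convex set, together with results on
polynomial exactness~\cite{FLS} and sketched bases~\cite{BG}. An explicit rate
requires a further evaluation of time integrals for the set at hand. Zhang and
Xue~\cite{ZX} follow the same plan for sketched rational Krylov methods.
Without sketching, other approaches are available: Beckermann~\cite{B11}
relates the residual of a Sylvester equation to residuals of shifted linear
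systems, and Kressner~\cite{K} uses bivariate polynomial approximation.

We borrow from \cite{B11} the idea of passing to shifted systems, and apply it
to the error. The analysis then needs a single inequality,
Lemma~\ref{lem:pos}, whose proof is an average over a circle. Applied to a
half-plane, it reduces \eqref{eq:lyap} to a shifted system. Applied to the
convex set, it bounds the error for that system. There are no integrals over
the boundary of the set, no series expansions of matrix exponentials, and no
Faber coefficients to estimate. The outcome is a closed-form bound for every
convex set, and the theorem of \cite{PSS} follows from it by computing one
residue. Apart from the Schwarz lemma and basic calculus of analytic and matrix
functions, everything we use is proved below.

The simplification lies in these prerequisites and in the explicit outcome. If
all the results quoted in \cite{PSS} are granted, the calculation that remains
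there is also short. However, it does not reach the stated constant, because
one of its intermediate estimates can fail; see Example~\ref{ex:gap}. Our proof
gives a constant below the stated one for every embedding quality.

Section~\ref{sec:back} describes the method and proves the known facts we
need. Section~\ref{sec:conv} contains the convergence analysis, and
Section~\ref{sec:concl} closes the paper.

All computations are understood to be exact. We write $\|\cdot\|$ for the
Euclidean norm and the matrix norm it induces, $W(M)$ for the field of values
of $M$, and $\alpha(M)=\max\Re W(M)$. The left half-plane is $\C^-$, and
$M\succeq0$ means that $M$ is Hermitian positive semidefinite. The letter
$\gamma$ always denotes a scalar function $\gamma(u)=\sum_{k\ge0}\gamma_ku^k$
analytic in a neighborhood of the closed unit disk, and
$\|\gamma\|_\infty=\max_{|u|=1}|\gamma(u)|$.

\section{Background material}\label{sec:back}
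The tools collected here are essentially known. We include their proofs so that
the argument can be checked without consulting other sources.

\subsection{The sketched Arnoldi approximation}
Let $\dim\K_d=d\ge1$ and $0\le\varepsilon<1$. We assume throughout that
$S\in\R^{s\times n}$ is an $\varepsilon$-subspace embedding for $\K_{d+1}$,
that is,
\begin{equation}\label{eq:embed}
(1-\varepsilon)\|v\|^2\le\|Sv\|^2\le(1+\varepsilon)\|v\|^2,
\qquad v\in\K_{d+1}.
\end{equation}
Splitting into real and imaginary parts extends \eqref{eq:embed} to the complex
span. For a random $S$, this is the event to which the words ``with high
probability'' refer in \cite{PSS}; all that follows is deterministic. We set
\[
\kappa=\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}.
\]

Let the columns of $U\in\R^{n\times d}$ be a basis of $\K_d$ such that $Q=SU$
has orthonormal columns, and put $H=Q^\top SAU$ and $b=Q^\top Sc$. The sketched
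Arnoldi approximation is
\begin{equation}\label{eq:Xd}
X_d=UYU^\top,\qquad HY+YH^\top=bb^\top.
\end{equation}
In the notation of \cite[(2.10), (3.4)]{PSS}, we have $U=\widehat U_d$,
$H=\widehat H_d+\widehat he_d^\top$, $b=\beta e_1$ and
$X_d=X_d^{\mathrm{sk}}$. The next lemma is the sketched form of the usual
polynomial exactness property~\cite{Saad,FLS}.

\begin{lemma}\label{lem:exact}
We have $\|U\|\,\|b\|\le\kappa$. For every polynomial $p$ of degree at most
$d$,
\[
\|p(A)c-Up(H)b\|\le\tfrac12(1+\kappa)\,\|p(A)c\|,
\]
and the left-hand side vanishes if $\deg p<d$.
\end{lemma}

\begin{proof}
By \eqref{eq:embed}, $\|U\|\le(1-\varepsilon)^{-1/2}$ and
$\|b\|\le(1+\varepsilon)^{1/2}$. The matrix $\Pi=UQ^\top S$ is a projector onto
$\K_d$ with $UH=\Pi AU$ and $Ub=c$. Hence $UH^kb=(\Pi A)^kc=\Pi A^kc$ for
$k\le d$. With $v=p(A)c$, this gives
\[
p(A)c-Up(H)b=v-\Pi v=\tfrac12\bigl(v+(I-2\Pi)v\bigr),
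\]
which is zero if $\deg p<d$. Finally, $S(I-2\Pi)=(I-2QQ^\top)S$ and
$I-2QQ^\top$ is orthogonal, so \eqref{eq:embed} yields
$\|(I-2\Pi)v\|\le\kappa\|v\|$.
\end{proof}

\subsection{Matrix functions with positive real part}
Our basic inequality is a matrix version of a classical argument of
Carath\'eodory and Herglotz.

\begin{lemma}\label{lem:pos}
Let the matrix function $G(z)=I+\sum_{k\ge1}C_kz^k$ be analytic and satisfy
$G(z)+G(z)^*\succeq0$ for $|z|<1$. Then
\[
\Bigl\|2\gamma_0I+\sum_{k\ge1}\gamma_kC_k\Bigr\|\le2\|\gamma\|_\infty.
\]
\end{lemma}

\begin{proof}
For $0<\rho<1$, let $P(u)=G(\rho\bar u)+G(\rho\bar u)^*\succeq0$. On the circle
$|u|=1$, the mean of $P$ is $2I$ and the mean of $\gamma P$ is
$2\gamma_0I+\sum_{k\ge1}\rho^k\gamma_kC_k$. The latter has norm at most
$2\|\gamma\|_\infty$, because $|p^*Pq|\le\frac12(p^*Pp+q^*Pq)$ for all unit
vectors $p,q$. Now let $\rho\to1$.
\end{proof}

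A first consequence is von Neumann's inequality for a half-plane~\cite{vN}.
This way of deriving it goes back to Heinz~\cite{Heinz}.

\begin{corollary}\label{cor:half}
If $\alpha(M)\le a$ and $h$ is a rational function bounded on
$\Re\lambda\le a$, then $\|h(M)\|\le\sup_{\Re\lambda\le a}|h(\lambda)|$.
\end{corollary}

\begin{proof}
After a shift, $a=0$. Then $\|(I+M)v\|\le\|(I-M)v\|$ for all $v$, so
$T=(I+M)(I-M)^{-1}$ has norm at most one. The function
$G(z)=(I+zT)(I-zT)^{-1}$ has coefficients $C_k=2T^k$, and
$\Re\,v^*G(z)v=\|p\|^2-\|zTp\|^2\ge0$ for $v=(I-zT)p$. Apply
Lemma~\ref{lem:pos} with $\gamma(u)=h\bigl(\frac{u-1}{u+1}\bigr)$, for which
$\gamma(T)=h(M)$.
\end{proof}

\subsection{Faber polynomials}
Let $\E\subset\C$ be compact and convex. As always when Faber polynomials are
used, $\E$ is not a single point; it may be a segment. Let $\phi$ map the
exterior of $\E$ conformally onto $\{|w|>1\}$, with $\phi(\infty)=\infty$ and
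$\phi'(\infty)>0$, and let $\psi=\phi^{-1}$. Thus $z=1/\phi(\zeta)$ identifies
the exterior of $\E$, including $\infty$, with the open unit disk. The Faber
polynomials $\Phi_k$, with $\Phi_0=1$ and $\deg\Phi_k=k$, are defined by the
Taylor expansion at $z=0$
\begin{equation}\label{eq:gen}
\frac{\phi(\zeta)}{\phi'(\zeta)}\,\frac1{\zeta-\lambda}
=\sum_{k\ge0}\Phi_k(\lambda)z^k.
\end{equation}
The coefficients of the Faber series
$e^{\tau\lambda}=\sum_kf_k(\tau)\Phi_k(\lambda)$ are
\begin{equation}\label{eq:fk}
f_k(\tau)=\frac1{2\pi i}\oint_{|w|=\rho}\frac{e^{\tau\psi(w)}}{w^{k+1}}\,dw,
\end{equation}
with any $\rho>1$; see \cite{Suetin} for these definitions.

The second consequence of Lemma~\ref{lem:pos} is an inequality of Beckermann
and Reichel~\cite{BR}, which extends the bound in \cite{B05}. The positivity
behind it was used by Delyon and Delyon~\cite{DD}. We obtain it from the
classical Schwarz lemma argument for starlike maps~\cite[Chapter~2]{Duren},
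which never touches $\partial\E$.

\begin{corollary}\label{cor:convex}
If $W(M)\subset\E$, then
$\|2\gamma_0I+\sum_{k\ge1}\gamma_k\Phi_k(M)\|\le2\|\gamma\|_\infty$.
\end{corollary}

\begin{proof}
Let $\lambda\in\E$ and $t\ge1$. By convexity,
$\zeta\mapsto\lambda+t(\zeta-\lambda)$ maps the exterior of $\E$ into itself,
and it fixes $\infty$. The Schwarz lemma in the variable $z$ gives
$|\phi(\lambda+t(\zeta-\lambda))|\ge|\phi(\zeta)|$. Taking the logarithmic
derivative at $t=1$, we find
\[
\Re\Bigl(\frac{\phi'(\zeta)}{\phi(\zeta)}(\zeta-\lambda)\Bigr)\ge0.
\]
Hence $\frac{\phi'(\zeta)}{\phi(\zeta)}(\zeta I-M)$ has a positive
semidefinite Hermitian part, and so does its inverse $G(z)$. This inverse is
analytic in the unit disk, with Taylor coefficients $\Phi_k(M)$ by
\eqref{eq:gen}. Apply Lemma~\ref{lem:pos}.
\end{proof}

\section{Convergence analysis}\label{sec:conv}
In this section we work under the hypotheses of \cite[Theorem~4.6]{PSS}. These
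are \eqref{eq:embed} and
\begin{equation}\label{eq:hyp}
\amax:=\max\{\alpha(A),\alpha(H)\}<0,\qquad
W(A)\cup W(H)\subset\E\subset\C^-,
\end{equation}
with $\E$ compact and convex.

\subsection{Reduction to shifted linear systems}
For $\zeta\notin\E$, the error of the sketched Arnoldi method for the linear
system with matrix $\zeta I-A$ and right-hand side $c$ is
\[
\Delta(\zeta)=(\zeta I-A)^{-1}c-U(\zeta I-H)^{-1}b.
\]
We first show that this quantity controls the error in \eqref{eq:lyap}.

\begin{proposition}\label{prop:reduce}
We have
$\|X-X_d\|\le(1+\kappa)\sup_{\Re\zeta\ge|\amax|}\|\Delta(\zeta)\|$.
\end{proposition}

\begin{proof}
Let $x(\tau)=e^{\tau A}c$ and $y(\tau)=Ue^{\tau H}b$, so that
$X=-\int_0^\infty xx^\top d\tau$ and $X_d=-\int_0^\infty yy^\top d\tau$. Since
$X-X_d$ is real symmetric, there is a real unit vector $v$ with
$\|X-X_d\|=|v^\top(X_d-X)v|$. The rational function
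$h(\lambda)=v^\top\Delta(-\lambda)$ is bounded on $\Re\lambda\le\amax$, and
$h(\lambda)=\int_0^\infty e^{\tau\lambda}\,v^\top(x-y)\,d\tau$ for
$\Re\lambda<0$. Therefore
\[
v^\top(X_d-X)v=\int_0^\infty v^\top(x-y)\;v^\top(x+y)\,d\tau
=v^\top\bigl(h(A)c+Uh(H)b\bigr).
\]
The claim follows from Corollary~\ref{cor:half} with $a=\amax$ and from
$\|U\|\,\|b\|\le\kappa$.
\end{proof}

Next we bound $\Delta$ in terms of the explicit function
\[
\omega_d(\zeta)=\frac{|\phi'(\zeta)|}{|\phi(\zeta)|^d\,(|\phi(\zeta)|-1)}.
\]
The test function in the proof is a multiple of a Blaschke product. It comes
from the classical best approximation of a simple pole on the disk, which also
underlies the estimates for Markov functions in \cite{BR}.

\begin{proposition}\label{prop:shift}
For every $\zeta\notin\E$, we have
$\|\Delta(\zeta)\|\le\frac43(1+\kappa)\,\omega_d(\zeta)$.
\end{proposition}

\begin{proof}
Put $z=1/\phi(\zeta)$, $r=|z|$ and $g_k=\Phi_k(A)c-U\Phi_k(H)b$. By
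\eqref{eq:gen},
\[
\Delta(\zeta)=z\phi'(\zeta)\,g,\qquad g=\sum_{k\ge0}g_kz^k.
\]
Corollary~\ref{cor:convex} with $\gamma(u)=u^d$ gives $\|\Phi_d(A)\|\le2$. By
Lemma~\ref{lem:exact}, we thus have $g_k=0$ for $k<d$ and
$\|g_d\|\le1+\kappa$. Since $g_0=0$, the same corollary applied to $A$ and to
$H$ shows that
\[
\Bigl\|\sum_{k\ge0}\gamma_kg_k\Bigr\|\le2(1+\kappa)\|\gamma\|_\infty
\]
for every $\gamma$. For $j\in\{d-1,d\}$, choose
\[
\gamma(u)=u^j\Bigl(\frac{1-r^2}{1-zu}-1\Bigr)=zu^j\,\frac{u-\bar z}{1-zu}.
\]
The first form gives $\sum_k\gamma_kg_k=(1-r^2)z^{-j}g-g_j$, and the second
gives $\|\gamma\|_\infty=r$. For $j=d-1$ and $j=d$, respectively, we obtain
\[
(1-r^2)\|g\|\le2(1+\kappa)r^d,\qquad
(1-r^2)\|g\|\le(1+2r)(1+\kappa)r^d.
\]
Adding the first inequality to twice the second and dividing by $1+r$ yields
$3(1-r)\|g\|\le4(1+\kappa)r^d$. This is the claim, because
$\omega_d(\zeta)=|\phi'(\zeta)|\,r^{d+1}/(1-r)$.
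\end{proof}

\subsection{The error bound for the Lyapunov equation}
The two propositions give the main result. The inequality between the outer
terms of \eqref{eq:main} is \cite[Theorem~4.6]{PSS}.

\begin{theorem}\label{thm:main}
Let $X$ solve \eqref{eq:lyap}, let $X_d$ be given by \eqref{eq:Xd}, and assume
\eqref{eq:embed} and \eqref{eq:hyp}. Then
\begin{equation}\label{eq:main}
\|X-X_d\|\le\frac43(1+\kappa)^2\sup_{\Re\zeta\ge|\amax|}\omega_d(\zeta)
\le2\eta_\varepsilon\sum_{k=d}^\infty\int_0^\infty
e^{\tau\amax}|f_k(\tau)|\,d\tau,
\end{equation}
where
$\eta_\varepsilon=\bigl(1+\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\bigr)
\bigl(1+\frac1{\sqrt{1-\varepsilon}}\bigr)$.
\end{theorem}

\begin{proof}
The first inequality combines Propositions~\ref{prop:reduce}
and~\ref{prop:shift}. For the second, fix $\zeta$ with $\Re\zeta\ge|\amax|$. As
$\E\subset\C^-$, we can take $\rho\in(1,|\phi(\zeta)|)$ so close to $1$ that
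$\Re\psi(w)<\Re\zeta$ on $|w|=\rho$. Then \eqref{eq:fk} and Fubini's theorem
give
\[
\int_0^\infty e^{-\tau\zeta}f_k(\tau)\,d\tau
=\frac1{2\pi i}\oint_{|w|=\rho}\frac{dw}{w^{k+1}(\zeta-\psi(w))}
=\frac{\phi'(\zeta)}{\phi(\zeta)^{k+1}}.
\]
The last equality holds because the integrand is $O(w^{-2})$ at infinity and
its only pole outside the circle is the simple pole $w=\phi(\zeta)$. Taking
absolute values and summing over $k\ge d$, we get
$\omega_d(\zeta)\le\sum_{k\ge d}\int_0^\infty e^{\tau\amax}|f_k(\tau)|\,d\tau$.
Finally, $\frac43\sqrt{1+\varepsilon}<\frac43\sqrt2<2$ implies
$\frac43(1+\kappa)<2+2/\sqrt{1-\varepsilon}$, that is,
$\frac43(1+\kappa)^2<2\eta_\varepsilon$.
\end{proof}

At $\varepsilon=1/\sqrt2$, the constant $\frac43(1+\kappa)^2$ is about $15.54$,
compared with $2\eta_\varepsilon\approx19.45$. At $\varepsilon=0$, which
corresponds to the full Arnoldi method, the two values are $16/3$ and $8$.

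To specialize the first bound in \eqref{eq:main}, one only inserts the
conformal map. For an ellipse this gives \cite[Corollary~4.7]{PSS}, again with
the smaller constant.

\begin{corollary}
In Theorem~\ref{thm:main}, let $\E$ be an ellipse with real center $-m$,
semi-axes $a_1\ge a_2$ and foci $-m\pm\delta$, where
$\delta=\sqrt{a_1^2-a_2^2}$. Put $\ell=m-\amax$ and
$\varrho=(\ell+\sqrt{\ell^2-\delta^2})/(a_1+a_2)$. Then
\[
\|X-X_d\|\le\frac43\,\frac{(1+\kappa)^2}{\sqrt{\ell^2-\delta^2}}\,
\frac{\varrho}{\varrho-1}\,\varrho^{-d}.
\]
\end{corollary}

\begin{proof}
Here $\phi(\zeta)=\bigl(\zeta+m+\sqrt{(\zeta+m)^2-\delta^2}\bigr)/(a_1+a_2)$.
Thus $|\phi/\phi'|^2$ is the product of the distances from $\zeta$ to the foci,
and $|\phi|$ is an increasing function of their sum. On $\Re\zeta\ge|\amax|$,
both distances are smallest at $\zeta=|\amax|$, so $\omega_d$ is largest there.
\end{proof}

\subsection{On the constant in the original derivation}
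The proof in \cite{PSS} uses the estimate
$\|y(\tau)\|\le e^{\tau\amax}/\sqrt{1-\varepsilon}$ for
$y(\tau)=Ue^{\tau H}b$, in which the factor $\|b\|\le\sqrt{1+\varepsilon}$ is
missing. Once it is restored, that proof gives the constant $2(1+\kappa)^2$,
which exceeds $2\eta_\varepsilon$ for every $\varepsilon>0$. The next example
shows that the factor cannot be dropped from that step.

\begin{example}\label{ex:gap}
Let $d=2$, $c=e_1\in\R^3$, $\sigma=\sqrt{2/5}$, and
\[
A=\begin{bmatrix}-1&-1&0\\1&-1&-150\\0&150&-1\end{bmatrix},\qquad
S=\sigma\begin{bmatrix}2&0&0.01\\0&1&0\\0&0&1\end{bmatrix}.
\]
The singular values of $S/\sigma$ lie in $[0.99,2.01]$, so \eqref{eq:embed}
holds with $\varepsilon=2/3$. For $U=\sigma^{-1}[e_1/2,\,e_2]$ we find
\[
H=\begin{bmatrix}-1&-1/2\\1/2&-1\end{bmatrix},\qquad
b=\begin{bmatrix}2\sigma\\0\end{bmatrix},\qquad
y(\tau)=e^{-\tau}\begin{bmatrix}\cos(\tau/2)\\2\sin(\tau/2)\\0\end{bmatrix}.
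\]
Hence $\amax=-1$ and $\|y(\pi)\|=2e^{\pi\amax}$, whereas
$1/\sqrt{1-\varepsilon}=\sqrt3<2$.
\end{example}

By Theorem~\ref{thm:main}, the statement of \cite[Theorem~4.6]{PSS} is
nevertheless correct.

\section{Conclusions}\label{sec:concl}
The convergence bound of \cite{PSS} follows from polynomial exactness and one
averaging inequality, used for a half-plane and for the set $\E$. The proof
gives a closed-form estimate for every convex $\E$ and lowers the constant from
$2\eta_\varepsilon$ to $\frac43(1+\kappa)^2$. As in the original theorem, the
location of the field of values of the sketched matrix $H$ is a hypothesis, and
we do not address when it holds.

\end{document}
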